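# PASU: A Fan-Out-Optimal Algorithm for Federated Learning with Vertically Distributed Graph Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL) on graphs, clients with different features and edges for the same nodes jointly train a graph neural network (GNN). They control the cost by sampling $k$ neighbors per node, which biases the gradient. The main theorem of Zhang, Hong and Chen for their algorithm GLASU asserts that the squared gradient norm nevertheless vanishes as the number of rounds $T$ grows. We show that this assertion is false and determine the best possible guarantee. If the derivatives of the activations and of the loss have $s$ bounded derivatives, the minimax squared stationarity error at a fixed batch size is
$$\Theta\big((k\min\{k,\log T\})^{-s}\big)\qquad\text{for }k\le T^{1/(2s)},$$
at every fixed depth and width. For analytic networks, we obtain $O(T^{-2/3}+e^{-ck})$ and show that an exponential term is necessary. Ordinary neighbor sampling leaves an error of order $1/k$ when $s=1$, and $1/k^2$ even for analytic networks. Our algorithm, PASU, attains the upper bounds for any graph, any number of clients, and any number of stale updates.

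## 1 Introduction

Vertical federated learning lets several parties train one model when each of them records different attributes of the same individuals. The parties often record different relations as well. A bank, for instance, observes transfers between its customers, while a telephone operator observes calls between the same people. A GNN that is split between the two can use both graphs.

Zhang, Hong and Chen [1] introduced GLASU for this setting. It exchanges representations at only $K$ layers, and each of the $M$ clients takes $Q$ steps on every sampled mini-batch. Theorem 1 of [1] states that, for step sizes $\eta=O(1/(Q^2M))$, the average squared gradient norm is at most
$$\frac{2\Delta_{\mathcal L}}{\eta TQ}+\frac{28\eta M(C_0+\sqrt{M+1}\,Q)}{3}\,\sigma .\tag{1}$$
Here $\Delta_{\mathcal L}$ is the initial gap, $C_0$ is a smoothness constant, and $\sigma$ is logarithmic in $TQ$. Tuning $\eta$ gives $\tilde O(T^{-1/2})$.

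The *fan-out* $k$, the number of neighbors sampled per node, does not appear in (1). However, a nonlinear function of a sample mean is biased, and small steps do not remove this bias. Remark 3 gives a three-node counterexample to (1). Other analyses of neighbor sampling retain a bias term [7, 8, 9]. Since an $L$-layer network reads at least $k^L$ neighbor samples per training node, it matters how quickly that term can decay with $k$.

In this work, we answer this question with PASU (*polarized aggregation and stale updates*). The table compares the fan-out term in the squared stationarity error, for a fixed batch size. The smoothness $s=1$ is the one assumed in [1].

| Method | $s=1$ | $s\ge2$ | Analytic |
|---|---|---|---|
| Ordinary sampling (Remark 4) | $k^{-1}$ | $k^{-2}$ | $k^{-2}$ |
| Extrapolation, one sampled layer [10] | not covered | $k^{-4}$ for large enough $s$ | $k^{-4}$ |
| PASU, any depth (Theorem 1) | $(k\min\{k,\log T\})^{-1}$ | $(k\min\{k,\log T\})^{-s}$ | $e^{-ck}$ |
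| Lower bound (Theorem 2) | $(k\min\{k,\log T\})^{-1}$ | $(k\min\{k,\log T\})^{-s}$ | $e^{-Ck}$ |

The entries for PASU with finite $s$ assume $k\le T^{1/(2s)}$. Our contributions are the following.

1. **Estimator design:** We construct a gradient estimator for deep split GNNs whose bias is a polynomial approximation error. A two-channel forward pass keeps high-variance quantities out of the nonlinear arguments of later layers.
2. **Algorithm design:** We combine the estimator with corrected stale updates. The resulting guarantee has no factor of $M$ and no restriction on $Q$.
3. **Theoretical analysis:** We prove upper and lower bounds that match up to constants for every integer $s\ge1$, and up to the constant in the exponent for analytic networks. To our knowledge, these are the first minimax rates for GNN training at a given fan-out.

## 2 Problem, Background, and Related Works

### 2.1 Problem Setup

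There are $N$ nodes and $M$ clients. Client $m$ has a feature vector $x_m(i)$ for each node $i$ and a row-stochastic matrix $A_m[l]\in\mathbb R^{N\times N}$ for each layer $l=1,\dots,L$. Typically, $A_m[l]$ averages over neighbors in the client's own graph. All clients know the training labels.

The weights $W_m=(W_m[1],\dots,W_m[L])$ lie in a compact convex set $\mathcal W_m$. We write $W=(W_1,\dots,W_M)$ and $\mathcal W=\prod_m\mathcal W_m$. Stationarity of an objective $\mathcal L$ is measured by
$$\mathcal G(W)=\operatorname{dist}\big(0,\nabla\mathcal L(W)+\mathcal N_{\mathcal W}(W)\big),$$
where $\mathcal N_{\mathcal W}$ is the normal cone. At interior points, $\mathcal G(W)=\|\nabla\mathcal L(W)\|$.

### 2.2 Graph Convolutional Network

Starting from $h_m[0](i)=x_m(i)$, the split network computes
$$z_m[l](i)=W_m[l]\sum_jA_m[l](i,j)\,h_m[l-1](j),$$
$$h_m[l](i)=\operatorname{Agg}_{m,l}\big(\sigma_l(z_1[l](i)),\dots,\sigma_l(z_M[l](i))\big),\qquad l<L .$$
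The activation $\sigma_l$ acts coordinatewise. As in the lazy aggregation of [1], $\operatorname{Agg}_{m,l}$ averages or concatenates at the aggregation layers and returns its $m$-th argument at the others. All feature and representation vectors have at most $p$ coordinates.

The output is $o(i)=M^{-1}\sum_m z_m[L](i)$. The objective $\mathcal L(W)$ is the average of $\ell_i(o(i))$ over the training nodes, where $\ell_i$ is the loss for the label of $i$. A linear classifier placed after the last graph layer corresponds to $A_m[L]=I$.

We use node-wise sampling [6]. A *sampled tree* starts at a uniformly random training node. Whenever $z_m[l](i)$ is needed, $k$ nodes are drawn independently from row $i$ of $A_m[l]$, and each is expanded recursively with fresh randomness. A mini-batch consists of $S$ independent trees. *Ordinary sampling* replaces each neighborhood average by the mean over the $k$ draws.

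### 2.3 Related Works

**Vertical federated learning** with stale local steps was analyzed in [2] and extended to graphs in [1]. Variance reduction has been applied to VFL with unbiased gradients [3]. Our outer loop uses the STORM recursion [4] and a local correction of the kind used in Mime [5]. The exponent $2/3$ comes from these methods and is not a contribution of this paper.

**Biased neighbor sampling** is studied in [7, 8]. Its one-layer form is conditional stochastic optimization, where the squared bias is $O(1/k)$ under Lipschitz gradients [9]. The closest optimization result is that of He and Kasiviswanathan [10], who reduce it to $O(k^{-4})$ by extrapolation under higher smoothness.

**Methods with other access to the graph** can remove the bias. Stored embeddings [11, 12] rely on reading full neighborhoods or revisiting nodes. Multilevel Monte Carlo [13, 14] has a small expected cost but occasionally needs a very large fan-out. Our lower bound applies to it once the fan-out is capped at $k$.

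**Functional estimation** supplies our basic tools. Estimating an approximating polynomial without bias, and proving optimality by matching moments, are ideas from [15, 16]. The rate $\max\{1/k,1/\sqrt{k\log n}\}$ is known for learning the distribution of biases of $n$ coins that are tossed $k$ times each [17, 18]. Our lower bound adapts that moment-matching argument to stationarity. The new part of this paper is the upper bound, which shows that the one-layer rate can be attained through any fixed number of nested nonlinear layers.

## 3 Proposed Approach

In this section, we describe the three components of PASU. Appendix A gives the complete estimator.

### 3.1 Polarized Aggregation

Let $\varphi$ be a polynomial of total degree at most $k'$. Its *polar form* $\varphi^\sharp(x^1,\dots,x^{k'})$ is the unique symmetric function that is affine in each argument and satisfies $\varphi^\sharp(x,\dots,x)=\varphi(x)$ [19]. By uniqueness and Taylor's formula, for every $z$,
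$$\varphi^\sharp(x^1,\dots,x^{k'})=\sum_{j=0}^{k'}\binom{k'}{j}^{-1}\sum_{|I|=j}\frac1{j!}D^j\varphi(z)\big[x^a-z:a\in I\big],\tag{2}$$
where $I$ ranges over subsets of $\{1,\dots,k'\}$. Differentiating (2) gives
$$\nabla_{x^a}\varphi^\sharp(x^1,\dots,x^{k'})=\frac1{k'}(\nabla\varphi)^\sharp(x^{-a}),\tag{3}$$
where $x^{-a}$ omits the $a$-th argument.

For independent messages with common mean $z$, the polar form has expectation exactly $\varphi(z)$. We therefore approximate the activation by a polynomial and apply its polar form to the sampled messages. In the backward pass, the derivative that multiplies one neighbor's contribution is estimated from the other $k-1$ neighbors. The two factors are then independent.

### 3.2 Two Channels

Degree $\sqrt{k\tau}$ can produce a variance exponential in $\tau$. Feeding such an estimate into another polynomial would raise that variance to a power that grows with $k$. To avoid this, each unit carries two numbers.

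The *stable channel* $x$ uses a polynomial $P_l\approx\sigma_l$ whose degree is low enough to keep the variance bounded. The *refined channel* $x'$ uses a more accurate polynomial $F_l\approx\sigma_l$. The backward pass uses polynomials $R_l\approx\sigma_l'$ and $R_{i,\alpha}\approx\partial_\alpha\ell_i$. The refined channel enters these three only linearly, through
$$\varphi^+(x,x')=\varphi(x)+\iota\,\nabla\varphi(x)\cdot(x'-x).\tag{4}$$
This is a layerwise version of the classical one-step bias correction [22]. We set $\iota=1$ for finite $s\ge2$. For $s=1$ and for analytic networks, we set $\iota=0$, and one channel suffices.

### 3.3 Stale Updates

Let $\hat g_t(W)$ be the polarized estimator averaged over the mini-batch of round $t$. Let $\Gamma_m^t(W_m)$ be the local gradient used by GLASU. It is the gradient of the ordinary sampled loss when the other clients' contributions to each aggregation are frozen at the start of the round.

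PASU maintains a debiased direction $v^t$. During the local steps, it uses $\Gamma_m^t$ only to estimate changes in the gradient.

### 3.4 Summary

**Algorithm 1 (PASU).** *Input:* $W^0\in\mathcal W$, step size $\eta$, and $\beta\in(0,1]$.

1. Set $v^0$ to the average of the estimator at $W^0$ over $T$ mini-batches. Use the last of these in round $0$.
2. For $t=0,\dots,T-1$:
   - If $t\ge1$, draw a fresh mini-batch and set
   $$v^t=\hat g_t(W^t)+(1-\beta)\big(v^{t-1}-\hat g_t(W^{t-1})\big).$$
   - Set $W^{t,0}=W^t$. For $q=0,\dots,Q-1$, every client computes, without communication,
   $$G_m^{t,q}=v_m^t+\Gamma_m^t(W_m^{t,q})-\Gamma_m^t(W_m^t),\qquad W_m^{t,q+1}=\Pi_{\mathcal W_m}\big(W_m^{t,q}-\eta G_m^{t,q}\big).$$
   - Set $W^{t+1}=W^{t,Q}$.

Here $\Pi$ is Euclidean projection. The algorithm draws fewer than $2T$ mini-batches and keeps no node representations between rounds. Per round, each client exchanges $O(1)$ vectors for each sampled node at an aggregation layer, and $O(k)$ vectors for each root at the output.

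### 3.5 Special Cases

**Linear networks.** The polar form of an affine function is its value at the sample mean, so the forward pass reduces to ordinary sampling.

**Centralized GNNs.** When $M=1$, our results describe standard training with node-wise neighbor sampling.

## 4 Convergence Analysis

In this section, we state the guarantee of PASU and the lower bound. We use three assumptions, which are formalized in Appendix B.1. **A1**: The derivatives of the activations and of the loss have $s$ bounded derivatives, written A1($s$), or are analytic, written A1(an). **A2**: The features and weights are bounded. **A3**: The trees are sampled independently with fan-out $k$.

Throughout, $c,C>0$ depend only on $L$, $p$ and the constants in A1, and may change from line to line. They do not depend on $M,K,Q,T,S,k$ or the graphs.

**Theorem 1.** *Assume A1–A3. Let $k\ge2$, let $T,Q,S\ge1$, and put $n=ST$. With the parameters chosen in Appendix B, Algorithm 1 satisfies*
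$$\frac1{TQ}\sum_{t=0}^{T-1}\sum_{q=1}^{Q}\mathbb E\,\mathcal G(W^{t,q})^2\le C\Big(\frac1T+\frac1{n^{2/3}}+\mathcal R\Big),$$
*where*
$$\mathcal R=\begin{cases}\big(k\min\{k,\ \log(e+nk^{-3s/2})\}\big)^{-s}&\text{under A1}(s),\\[2pt] e^{-ck}&\text{under A1(an)}.\end{cases}$$

A *tree-based method* is any randomized rule that outputs $\widehat W\in\mathcal W$ after seeing the activations, the loss, $\mathcal W$, and $n$ sampled trees. It sees all node identities, features and labels in those trees. Its computation and communication are unrestricted.

**Theorem 2.** *Fix $L\ge1$ and $p\ge2$, and let the constants in A1 satisfy $\kappa\ge6$ and $\varrho\le1/2$. For all $k,n\ge1$ and every tree-based method, there is an instance satisfying A1–A3 on which, with probability at least $1/3$,*
$$\mathcal G(\widehat W)^2\ge\begin{cases}c\,\big(k\min\{k,\log(en)\}\big)^{-s}&\text{under A1}(s),\\[2pt] e^{-Ck}&\text{under A1(an)}.\end{cases}$$

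*Remark 1.* Suppose that $k^{2s}\le T$. Then $nk^{-3s/2}\ge n^{1/4}$, so the logarithms in the two theorems are comparable. Moreover, $1/T\le k^{-2s}$ and $n^{-2/3}\le C(k\log(en))^{-s}$. A uniformly random iterate of PASU is therefore minimax optimal, up to a constant factor, among all methods that use $2T$ mini-batches.

*Remark 2.* Consider the target $\mathbb E\,\mathcal G^2\le\epsilon^2$ with a fixed batch size. Under A1($s$), the smallest sufficient fan-out is $\Theta(\epsilon^{-1/s})$ with unlimited rounds, and $\Theta(\epsilon^{-2/s}/\log(1/\epsilon))$ with $\epsilon^{-4}$ rounds. Under A1(an), it is $\Theta(\log(1/\epsilon))$, and $O(\epsilon^{-3})$ rounds suffice. Thus, for analytic networks, a logarithmic fan-out gives a faster rate than the one asserted in (1).

*Remark 3.* The bound (1) fails under its own assumptions. Take one client, one layer, $k=1$, and unconstrained weights. Let the only training node have two neighbors, with features $(1,1)$ and $(1,-1)$. Let the loss, as a function of the pre-activation $z$, be $\sin(\pi z/2)$. It is bounded and Lipschitz and has a Lipschitz gradient.

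At $W=(0,1)$, the sampled pre-activation is $\pm1$. Every sampled gradient vanishes, so GLASU never moves. The full gradient is $(\pi/2,0)$, whereas (1) tends to zero for $\eta=T^{-1/2}$. The layer-wise sampler of [1] coincides with ours on this example. The error is in step (a) of the bound on "Term 2" in [1], which replaces the full gradient by the expected sampled gradient.

*Remark 4.* Optimizing the ordinary sampled objective more accurately cannot give Theorem 1. Take the graph of Remark 3, any fan-out $k$, and $W=(w,1/2)$ with $|w|\le1/2$. Let $\hat x$ be the mean of $k$ random signs. The true derivative is $\ell'(w)$, and the expected sampled derivative is $\mathbb E\,\ell'(w+\hat x/2)$. Denote the latter at $w=0$ by $\delta$.

- For $\ell'(z)=z+\max\{z,0\}$, which has $s=1$, we have $\delta=\mathbb E|\hat x|/4\ge c/\sqrt k$.
- For the analytic function $\ell'(z)=z+z^2/4$, we have $\delta=1/(16k)$.

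In both cases $\ell'(0)=0$, and $\ell'$ has slope in $[1/2,2]$ on $[-1,1]$. The stationary point of the sampled objective therefore satisfies $w\le-\delta/2$, and there $\mathcal G\ge\delta/4$. Reaching accuracy $\epsilon$ in this way requires fan-out $\Omega(\epsilon^{-2})$ and $\Omega(\epsilon^{-1})$, respectively.

*Remark 5.* Our step size scales as $1/Q$ and does not depend on $M$, in contrast to the requirement $\eta=O(1/(Q^2M))$ in [1]. Our bound does not improve with $Q$. In the range of Remark 1, Theorem 2 shows that no amount of local computation can improve its order.

## 5 Conclusion

We have replaced the convergence theorem of GLASU by a guarantee that accounts for the fan-out, and we have shown that its dependence on the fan-out is optimal. The results require bounded weights and node-wise sampling. Like the smoothness assumption in [1], ours excludes ReLU.

The constants grow with depth and width, and we do not claim that the terms $1/T$ and $n^{-2/3}$ are optimal. Direct evaluation of the polar forms for the loss takes time polynomial in $k$, but exponential in the number of outputs. We have not evaluated PASU experimentally.

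## References

[1] X. Zhang, M. Hong, J. Chen. GLASU: A communication-efficient algorithm for federated learning with vertically distributed graph data. arXiv:2303.09531, 2023.

[2] Y. Liu et al. A communication efficient collaborative learning framework for distributed features. arXiv:1912.11187, 2019.

[3] Q. Yao, X. Xu, Z. Li. X-VFL: A new vertical federated learning framework with cross completion and decision subspace alignment. arXiv:2508.05568, 2025.

[4] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[5] S. P. Karimireddy et al. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020.

[6] W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.

[7] M. Ramezani et al. GCN meets GPU: Decoupling "when to sample" from "how to sample". NeurIPS, 2020.

[8] W. Cong, M. Ramezani, M. Mahdavi. On the importance of sampling in training GCNs: Tighter analysis and variance reduction. arXiv:2103.02696, 2021.

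[9] Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. NeurIPS, 2020.

[10] L. He, S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. NeurIPS, 2023.

[11] J. Chen, J. Zhu, L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.

[12] Z. Guo et al. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.

[13] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.

[14] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[16] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.

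[17] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.

[18] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

[19] L. Ramshaw. Blossoms are polar forms. Comput. Aided Geom. Design, 1989.

[20] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[21] L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.

[22] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. Sankhyā A, 1988.

## Appendix A: Subroutines

Every call uses fresh randomness. The indices $\alpha,\alpha'$ denote coordinates of representations. The quantities $Y_\alpha$ and $J_\alpha$ are vectors in the full parameter space.

**Message$(m,l,i)$.**

1. Draw $j$ from row $i$ of $A_m[l]$.
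2. If $l=1$, set $(H,H',J)=(x_m(j),x_m(j),0)$. Otherwise, obtain $(H,H',J)$ by applying $\operatorname{Agg}_{m,l-1}$ to the outputs of Unit$(m',l-1,j)$ for the clients $m'$ that it involves.
3. With $E_{\alpha\alpha'}$ the unit vector of the parameter $W_m[l]_{\alpha\alpha'}$, return
$$X=W_m[l]H,\qquad X'=W_m[l]H',\qquad Y_\alpha=\sum_{\alpha'}\big(H'_{\alpha'}E_{\alpha\alpha'}+W_m[l]_{\alpha\alpha'}J_{\alpha'}\big).\tag{5}$$

**Unit$(m,l,i)$, for $l<L$.** Call Message$(m,l,i)$ $k$ times, obtaining $(X^a,X'^a,Y^a)$. Put $Z^a_\alpha=(X_\alpha^a,X_\alpha'^a)$ and return
$$H_\alpha=P_l^\sharp(X^1_\alpha,\dots,X^k_\alpha),\qquad H'_\alpha=(F_l^+)^\sharp(Z^1_\alpha,\dots,Z^k_\alpha),$$
$$J_\alpha=\frac1k\sum_{a=1}^k(R_l^+)^\sharp(Z_\alpha^{-a})\,Y_\alpha^a .\tag{6}$$

**Gradient.** Draw a training node $i$. For $a=1,\dots,k$, let $(X^a,X'^a,Y^a)$ be the average over $m$ of Message$(m,L,i)$. Put $Z^a=(X^a,X'^a)$ and return
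$$\hat g(W)=\frac1k\sum_{a=1}^k\sum_\alpha(R_{i,\alpha}^+)^\sharp(Z^{-a})\,Y^a_\alpha .\tag{7}$$

These calls read exactly one sampled tree. Equations (5)–(7) are linear in $Y$ and $J$, so they can be evaluated by backpropagation with the polar forms in place of the usual derivatives. The vectors $Y$ and $J$ are never formed, and each client computes its own block of $\hat g$.

## Appendix B: Proofs for Section 4

### B.1 Assumptions

**Assumption 1 (Smoothness).** One of the following holds.

- **A1($s$)**, for an integer $s\ge1$. Each $\sigma_l$ and its derivatives up to order $s+1$ are bounded by $\kappa$ on $[-3,3]$. The partial derivatives of each $\ell_i$ of orders $1,\dots,s+1$ are bounded by $\kappa$ on the corresponding cube. Bounds at the highest order are understood as Lipschitz conditions.
- **A1(an).** Each $\sigma_l$ and each $\partial_\alpha\ell_i$ has a holomorphic extension, bounded by $\kappa$, to the points whose coordinates are all within distance $\varrho$ of $[-1,1]$.

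For example, ELU satisfies A1(1). The activations tanh, softplus and GELU, with the cross-entropy or squared loss, satisfy A1(an).

**Assumption 2 (Bounded model).** All features lie in $[-1,1]$, and $|\sigma_l|\le1$ on $[-1,1]$. For $W\in\mathcal W$, every row of every weight matrix has $\ell_1$ norm at most $1$.

Other finite bounds reduce to these by rescaling the features, weights, activations and loss.

**Assumption 3 (Sampling).** The trees are independent and are drawn as in Section 2.2.

Under A2, all pre-activations lie in $[-1,1]$. Neighborhood averaging and $\operatorname{Agg}$ form convex combinations of coordinates. Each row of a unit parameter direction has $\ell_1$ norm at most $\sqrt p$. By the chain rule and induction on $l$, the gradient of every pre-activation is therefore bounded by $C$ and is $C$-Lipschitz. The same induction applies to a sampled network with frozen inputs.

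Consequently, $\|\nabla\mathcal L\|\le C$, and both $\nabla\mathcal L$ and $\Gamma_m^t$ are $C_0$-Lipschitz for a constant $C_0\le C$. Since the outputs lie in the unit cube, we also have $\Delta:=\mathcal L(W^0)-\min_{\mathcal W}\mathcal L\le C$.

### B.2 Proof of Theorem 1

If $k$ is below any fixed constant $k_0$, the theorem follows from $\mathcal G\le C$, with all polynomials set to zero. We therefore assume that $k\ge k_0\ge6$. For a parameter $\tau\in[1,k]$, define
$$(b_0,b,\Lambda)=\begin{cases}\big(k^{-(s+1)/2},\ (k\tau)^{-s/2},\ 2^\tau\big)&\text{under A1}(s),\\ \big(e^{-ck},\ e^{-ck},\ 1\big)&\text{under A1(an)}.\end{cases}$$
In every case, $b_0^{1+\iota}\le b\le1$.

Call $X^1,\dots,X^{k'}$ *admissible* if $k'\ge k/2$, the vectors are i.i.d. with at most $p$ coordinates, and each coordinate has mean in $[-1,1]$ and second moment at most $2$. We use three lemmas, which are proved in Sections B.3–B.5.

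**Lemma 1 (Variance of a polar form).** *Let $X^1,\dots,X^{k'}$ be admissible with mean $z$, and let $\deg\varphi\le k'$. Suppose that $|\varphi|\le B(\rho)$ on the complex polydisc of radius $\rho$ around $z$. For any radii $\rho_j>0$,*
$$\operatorname{Var}\varphi^\sharp(X^1,\dots,X^{k'})\le\sum_{j=1}^{\deg\varphi}B(\rho_j)^2\Big(\frac{4p^2j}{k\rho_j^2}\Big)^j .$$

**Lemma 2 (Choice of polynomials).** *There are polynomials $P_l,F_l,R_l,R_{i,\alpha}$ of total degree at most $k/2$ with the following properties.*

1. *On the unit cube, $|P_l|\le1$ and $|P_l-\sigma_l|\le Cb_0$. The polynomials $F_l,R_l,R_{i,\alpha}$ are within $Cb$ of $\sigma_l,\sigma_l',\partial_\alpha\ell_i$, respectively.*
2. *All four polynomials, and their derivatives up to order $1+\iota$, are bounded by $C$ on the unit cube.*
3. *On admissible arguments, $\operatorname{Var}P_l^\sharp\le1$, and the polar form of each function in item 2 has $L^2$ norm at most $C\Lambda$.*

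**Lemma 3 (Bias and moments).** *There is a constant $C_2$ such that, for all $W,W'\in\mathcal W$,*
$$\|\mathbb E\hat g(W)-\nabla\mathcal L(W)\|\le Cb,\qquad \mathbb E\|\hat g(W)\|^2\le C_2\Lambda^{C_2},$$
$$\mathbb E\|\hat g(W)-\hat g(W')\|^2\le C_2\Lambda^{C_2}\|W-W'\|^2,$$
*where both evaluations in the last line use the same tree.*

Put $\nu^2=C_2\Lambda^{C_2}/S$ and choose
$$h=\min\Big\{\frac1{7C_0},\frac1{7\nu},(\nu^4T)^{-1/3}\Big\},\qquad\eta=\frac hQ,\qquad\beta=\max\Big\{\frac1T,48\nu^2h^2\Big\}\le1 .$$
Write $\bar g=\mathbb E\hat g$, and let $\bar b=Cb$ be the bias bound in Lemma 3. Define
$$e_t=v^t-\bar g(W^t),\qquad D^{t,q}=\frac{W^{t,q}-W^{t,q+1}}\eta,\qquad U_t=\frac1Q\sum_{q=0}^{Q-1}\|D^{t,q}\|^2 .$$
Let $\bar U$ and $\bar E$ be the averages of $\mathbb EU_t$ and $\mathbb E\|e_t\|^2$ over $t=0,\dots,T-1$.

#### B.2.1 Bound of the Local Steps

By the Cauchy–Schwarz inequality, $\|W^{t,q}-W^t\|^2\le h^2U_t$ for $q\le Q$. Each $\Gamma_m^t$ acts on its own block, so their concatenation is $C_0$-Lipschitz. The error $\varepsilon^{t,q}=G^{t,q}-\nabla\mathcal L(W^{t,q})$ thus satisfies
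$$\|\varepsilon^{t,q}\|^2\le\big(\|e_t\|+\bar b+2C_0h\sqrt{U_t}\big)^2\le3\|e_t\|^2+3\bar b^2+\tfrac14U_t .\tag{8}$$
This holds for every realization, so reusing the mini-batch causes no conditioning problem.

The optimality condition of the projection is
$$D^{t,q}-G^{t,q}\in\mathcal N_{\mathcal W}(W^{t,q+1}).\tag{9}$$
It implies $\langle G^{t,q},D^{t,q}\rangle\ge\|D^{t,q}\|^2$. Smoothness, the bound $\eta C_0\le1/7$, and the inequality $\langle\varepsilon,D\rangle\le\|\varepsilon\|^2+\|D\|^2/4$ then give
$$\mathcal L(W^{t,q+1})\le\mathcal L(W^{t,q})-\frac\eta2\|D^{t,q}\|^2+\eta\|\varepsilon^{t,q}\|^2 .$$
Summing over $t$ and $q$ and using (8), we obtain
$$\tfrac14\bar U\le\frac\Delta{hT}+3\bar E+3\bar b^2 .\tag{10}$$

#### B.2.2 Bound of the Tracking Error

With $\xi=\hat g_{t+1}-\bar g$, the update of $v^t$ reads
$$e_{t+1}=(1-\beta)e_t+\beta\xi(W^{t+1})+(1-\beta)\big(\xi(W^{t+1})-\xi(W^t)\big).$$
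The new mini-batch is independent of $e_t$, $W^t$ and $W^{t+1}$. The last two terms therefore have conditional mean zero. Since $\hat g_{t+1}$ averages $S$ independent trees, Lemma 3 gives
$$\mathbb E\|e_{t+1}\|^2\le(1-\beta)\mathbb E\|e_t\|^2+2\beta^2\nu^2+2\nu^2h^2\,\mathbb EU_t .$$
Also, $\mathbb E\|e_0\|^2\le\nu^2/T$. Summing and using the choice of $\beta$, we get
$$\bar E\le\frac{\nu^2}{\beta T^2}+2\beta\nu^2+\frac{2\nu^2h^2}\beta\bar U\le3\beta\nu^2+\frac{\bar U}{24}.\tag{11}$$

#### B.2.3 Proof of the Main Result

Equations (10) and (11) imply $\bar U\le8\Delta/(hT)+72\beta\nu^2+24\bar b^2$. By (9),
$$\mathcal G(W^{t,q+1})\le(1+\eta C_0)\|D^{t,q}\|+\|\varepsilon^{t,q}\| .$$
Combining this with (8) and (11), the left side of Theorem 1 is at most
$$C\Big(\frac1{hT}+\beta\nu^2+b^2\Big)\le C\Big(\frac{1+\nu^2}T+\Big(\frac{\nu^2}T\Big)^{2/3}+b^2\Big).$$
If $\nu^2\le T$, then $\nu^2/T\le(\nu^2/T)^{2/3}$. Otherwise we use $\mathcal G\le C$. In both cases, the left side is at most
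$$C\Big(\frac1T+\Big(\frac{\Lambda^{C_2}}n\Big)^{2/3}+b^2\Big).\tag{12}$$
Under A1(an), this is the claim.

Under A1($s$), put $u=nk^{-3s/2}$ and choose
$$\tau=\max\Big\{1,\ \min\Big\{k,\frac{\log_2u}{2C_2}\Big\}\Big\}.$$
Then $\tau\ge c\min\{k,\log(e+u)\}$, so $b^2\le C\mathcal R$. If $\tau=1$, the middle term of (12) is at most $Cn^{-2/3}$. If $\tau>1$, then $u>1$ and $\Lambda^{C_2}\le\sqrt u$, so the middle term is at most $u^{-1/3}k^{-s}\le C\mathcal R$. This proves Theorem 1. ∎

### B.3 Proof for Lemma 1

We use Hoeffding's orthogonal decomposition [20]. Expand (2) at the mean $z$. Terms with different sets $I$ are orthogonal, because some independent centered vector occurs linearly in exactly one of them.

For $|I|=j$, the expression $D^j\varphi(z)[X^a-z:a\in I]/j!$ is a sum of at most $p^j$ products. By Cauchy's estimate, each coefficient is at most $B(\rho_j)\rho_j^{-j}$ in absolute value. By independence, each product of centered coordinates has $L^2$ norm at most $2^{j/2}$. Order $j$ therefore contributes at most
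$$\binom{k'}j^{-1}B(\rho_j)^2\Big(\frac{2p^2}{\rho_j^2}\Big)^j$$
to the variance. The claim follows from $\binom{k'}j\ge(k/(2j))^j$. ∎

### B.4 Proof for Lemma 2

**Finite smoothness.** Let $f$ be one of the target functions. It has $t$ bounded derivatives, where $t=s+1$ for $\sigma_l$ and $t=s$ for the other targets. In particular, $t\ge1+\iota$.

Fix a Schwartz kernel that is even in each variable and whose Fourier transform equals $1$ near the origin and is supported in the unit cube. Rescale it to width $1/d$ and convolve it with $f(3\cos\theta_1,3\cos\theta_2,\dots)$. The result is a trigonometric polynomial that is even in each variable. It therefore equals $\varphi(3\cos\theta_1,3\cos\theta_2,\dots)$, where $\varphi$ has degree at most $d$ in each variable.

The kernel has integral one and vanishing moments of all positive orders. Taylor's theorem thus gives $|\varphi-f|\le Cd^{-t}$. Convolution preserves the derivative bounds up to a constant, and $\arccos(x/3)$ is smooth on $[-2,2]$. Hence $\varphi$ and its derivatives up to order $t$ are bounded by $C$ when all coordinates lie in $[-2,2]$.

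Bernstein's growth inequality states that a univariate polynomial of degree at most $d$, bounded by $B$ on $[-2,2]$, is bounded by $Be^{d|\operatorname{Im}\zeta|}$ at $2\cos\zeta$. The distance from $2\cos\zeta$ to $[-1,1]$ is at least $y=|\operatorname{Im}\zeta|$. Indeed, if $|\cos\operatorname{Re}\zeta|\le3/4$, the imaginary part of $2\cos\zeta$ has modulus at least $\sinh y\ge y$. Otherwise, its real part has modulus at least $\frac32\cosh y\ge1+y$.

Applying the inequality in each variable, we may take $B(\rho)=Ce^{pd\rho}$ in Lemma 1. This holds for $\varphi$ and for its derivatives up to order $1+\iota$. Take $\rho_j=2p\lambda\sqrt{j/k}$. Since $2pd\rho_j\le j+4p^4\lambda^2d^2/k$, each of the corresponding variances is at most
$$Ce^{4p^4\lambda^2d^2/k}\sum_{j\ge1}(e/\lambda^2)^j\le\tfrac12e^{C_1d^2/k},$$
once $\lambda$ is fixed to be a large enough constant.

Choose $c_1\le1/(2p)$ with $C_1c_1^2\le\log2$, and take $k_0\ge c_1^{-2}$.

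- For $P_l$, use $d=\lfloor c_1\sqrt k\rfloor$. The error is at most $Cb_0$, and the variances are at most $1$.
- For the other polynomials, use $d=\lfloor c_1\sqrt{k\tau}\rfloor$. The errors are at most $Cb$, and the variances are at most $2^\tau$.

All total degrees are at most $pd\le k/2$. The means of the polar forms are bounded by item 2, which gives the $L^2$ bounds in item 3.

**Analytic case.** A function that is holomorphic and bounded by $B$ inside a Bernstein ellipse of parameter $R>1$ has $j$-th Chebyshev coefficient at most $2BR^{-j}$ in absolute value [21, Theorem 8.1]. Apply this in each variable and truncate at degree $d$ in each variable. The error is at most $Ce^{-cd}$ on a smaller product of ellipses.

By Cauchy's estimate, there is thus a constant $\rho_0>0$ such that the truncation and its first derivatives satisfy $B(\rho_0)\le C$ around every point of the unit cube. Take $d=\lfloor c_1k\rfloor$. Since $j\le pd$ in Lemma 1, each variance is at most
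$$C\sum_{j\ge1}\big(4p^3c_1/\rho_0^2\big)^j\le1$$
for a small enough constant $c_1\le1/(2p)$.

**Normalization.** In both cases, divide $P_l$ by $\max\{1,\sup_{[-1,1]}|P_l|\}\le1+Cb_0$. This gives $|P_l|\le1$ and preserves the other properties. When $\iota=0$, we have $b_0\le b$, so we may take $F_l=P_l$. The two channels then coincide. ∎

### B.5 Proof for Lemma 3

All bounds below are uniform over clients and nodes. They are therefore preserved by drawing a random neighbor or root, and by averaging over clients. Within one call, the $k$ messages are i.i.d. Let $z$ denote the exact pre-activation of the call, or $o(i)$ at the output.

**Stable channel.** We show by induction on $l$ that
$$|\mathbb EX_\alpha|\le1,\qquad\mathbb EX_\alpha^2\le2,\qquad|\mathbb EX_\alpha-z_\alpha|\le Cb_0 .\tag{13}$$
At $l=1$, the messages are unbiased and bounded by $1$. Suppose that (13) holds at layer $l$. Then $\mathbb EH_\alpha=P_l(\mathbb EX_\alpha)$ lies in $[-1,1]$ and is within $Cb_0$ of $\sigma_l(z_\alpha)$. By Lemma 2, $\mathbb EH_\alpha^2\le2$. The weight rows have $\ell_1$ norm at most $1$, so Minkowski's inequality gives (13) at layer $l+1$.

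In particular, any $k-3$ or more of the stable messages in a call are admissible.

**Refined channel.** We show next that $|\mathbb EX'_\alpha-z_\alpha|\le Cb$. This is exact at $l=1$. Assume it at layer $l$, and put $\bar x=\mathbb EX$ and $\bar x'=\mathbb EX'$. Let $\varphi$ be one of $F_l,R_l,R_{i,\alpha}$, with target $f$. By (2) and (4),
$$\mathbb E(\varphi^+)^\sharp=\big[\varphi(\bar x)+\iota\nabla\varphi(\bar x)\cdot(z-\bar x)\big]+\iota\nabla\varphi(\bar x)\cdot(\bar x'-z).$$
Both $\bar x$ and $z$ lie in the unit cube. By Taylor's theorem, Lemma 2 and (13), the bracket differs from $\varphi(z)$ by at most $Cb_0^{1+\iota}\le Cb$. The last term is at most $Cb$ in absolute value. Hence
$$|\mathbb E(\varphi^+)^\sharp-f(z)|\le Cb .\tag{14}$$
Taking $\varphi=F_l$ and using (5) completes the induction.

**Bias.** In (6) and (7), each polar form is independent of the vector $Y^a_\alpha$ that it multiplies. The expectations of these products therefore factor. After taking expectations, (5)–(7) become the exact chain rule, except that each representation and each derivative of an activation or of the loss is perturbed by at most $Cb$, by (14).

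The exact gradients are bounded by $C$, and $b\le1$. Induction on $l$ thus gives $\|\mathbb EY_\alpha-\nabla z_\alpha\|\le Cb$. At the output, we obtain $\|\mathbb E\hat g-\nabla\mathcal L\|\le Cb$.

**Moments.** The tree does not depend on $W$. For a fixed tree, all quantities are polynomials in $W$. Fix a unit parameter direction. Let $\mu_l\ge1$ bound the $L^2$ norms of $X_\alpha,X'_\alpha,Y_\alpha$ at layer $l$, together with those of their directional derivatives. We may take $\mu_1\le C$.

Let $\Phi$ be $P_l$, one of the polynomials $\varphi^+$, or a first partial derivative of one of these. Then
$$\Phi(x,x')=\varphi_0(x)+\sum_\alpha\varphi_\alpha(x)(x'_\alpha-x_\alpha),$$
where each coefficient is zero or is a function covered by item 2 of Lemma 2. By uniqueness of the polar form, with $k'\ge k-2$ arguments,
$$\Phi^\sharp=\varphi_0^\sharp(X^1,\dots,X^{k'})+\frac1{k'}\sum_{a,\alpha}\varphi_\alpha^\sharp(X^{-a})\,(X'^a_\alpha-X^a_\alpha).$$
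The two factors in each summand are independent. Lemma 2 therefore gives $\|\Phi^\sharp\|_{L^2}\le C\Lambda\mu_l$.

Now consider an output of Unit or Gradient, or its directional derivative. By (3) and the product rule, it is a sum of at most $C$ averages of products. Each product consists of one form $\Phi^\sharp$ and at most two message entries or derivatives of entries. These entries come from distinct messages, and those messages are not arguments of $\Phi^\sharp$. The factors are thus independent, and the $L^2$ norm is at most $C\Lambda\mu_l^3$.

Forming the next message by (5), and differentiating it, costs another factor of $C$. We may therefore take $\mu_{l+1}\le C\Lambda\mu_l^3$. It follows that $\hat g$ and each of its unit directional derivatives have $L^2$ norm at most $C\Lambda^{3^L}$. Integrating along the segment from $W$ to $W'$ and applying Minkowski's inequality proves the last claim. ∎

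### B.6 Proof of Theorem 2

**Two priors.** For an integer $r\ge1$ and $\vartheta\in(0,1]$, put mass $2^{-r}\binom{r+1}j$ at $\theta_j=j\vartheta/(r+1)$, for $0\le j\le r+1$. The even indices form a probability measure $\pi_0$, and the odd indices form a probability measure $\pi_1$.

Up to sign, $\int f\,d(\pi_0-\pi_1)$ is $2^{-r}$ times an $(r+1)$-st finite difference of $f$. In particular, the first $r$ moments of the two measures agree. For a function $\psi$, put
$$\gamma=\Big|\int\psi(\theta/2)\,d(\pi_0-\pi_1)(\theta)\Big| .$$

Under A1($s$), choose
$$r=\min\{k,\lceil\log_2(4n)\rceil\},\qquad\vartheta=\sqrt{\frac r{4ek}},\qquad\omega=\frac{2\pi(r+1)}\vartheta,$$
and let $\psi(z)=z+\omega^{-s}\cos(\omega z)$. Since $\cos(\omega\theta_j/2)=(-1)^j$, we have
$$\gamma=2\omega^{-s}\ge c(kr)^{-s/2}.$$

Under A1(an), choose $r=k$, $\vartheta=1$ and $\psi(z)=1/(2-z)$. The $(k+1)$-st derivative of $\theta\mapsto\psi(\theta/2)$ is at least $2(k+1)!/4^{k+2}$ on $[0,1]$. The mean value theorem for finite differences gives
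$$\gamma\ge\frac{2^{-k}}{(k+1)^{k+1}}\cdot\frac{2(k+1)!}{4^{k+2}}\ge(8e)^{-(k+1)} .$$

In both cases, $\psi$ is nondecreasing on $[-1,1]$. Define a loss, common to all nodes and to both priors, by
$$\ell'(z)=\psi(z)-\frac12\int\psi(\theta/2)\,d(\pi_0+\pi_1)(\theta).$$
It is convex on $[-1,1]$ and satisfies the relevant version of A1 with $\kappa=6$ and $\varrho=1/2$.

**The graphs.** Take one client and $N_0$ training nodes, each with $N_0$ leaves of its own. The row of a training node is uniform over its leaves, and the row of a leaf is a self-loop. Training nodes have zero features.

Under hypothesis $v\in\{0,1\}$, draw $\theta(i)\sim\pi_v$ independently for each training node $i$. Give its leaves the features $(1,x)$, where the $x$ are independent signs with mean $\theta(i)$.

Fix all lower weight matrices and all activations to be the identity. Let $W[L]=(w,1/2)$ with $|w|\le1/2$. Then A2 holds, and
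$$\mathcal L(w)=\frac1{N_0}\sum_i\ell\big(w+\bar x(i)/2\big),$$
where $\bar x(i)$ is the mean sign over the leaves of $i$.

As $N_0\to\infty$, the derivative $\mathcal L'(0)$ converges in probability to $\gamma/2$ under one hypothesis, which we call $+$. It converges to $-\gamma/2$ under the other, which we call $-$. By convexity, with probability $1-o(1)$,
$$\mathcal G(w)\ge\gamma/4\quad\text{for all }w\ge0\text{ under }+,\qquad\mathcal G(w)\ge\gamma/4\quad\text{for all }w<0\text{ under }-.\tag{15}$$
This includes the endpoints, where the descent direction points into the interval.

**Indistinguishability.** The sampled node identities are independent of the features and have the same law under both hypotheses. With probability $1-o(1)$, the $n$ roots are distinct and each root draws $k$ distinct leaves. Given such identities, the observed signs are $n$ independent vectors in $\{\pm1\}^k$. Relative to the uniform distribution, each has density
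$$\int\prod_{a=1}^k(1+\theta x_a)\,d\pi_v(\theta)=\sum_{I\subseteq\{1,\dots,k\}}\Big(\int\theta^{|I|}\,d\pi_v\Big)\prod_{a\in I}x_a .$$
If $r=k$, the two densities are equal. Otherwise, by the Cauchy–Schwarz inequality and Parseval's identity, their total variation distance is at most
$$\Big(\sum_{j>r}\binom kj\vartheta^{2j}\Big)^{1/2}\le\Big(\sum_{j>r}4^{-j}\Big)^{1/2}\le2^{-r}\le\frac1{4n},$$
where we used $\binom kj\le(ek/j)^j$.

The laws of the complete observations are therefore within total variation distance $1/4+o(1)$. For any output $\hat w$,
$$\mathbb P_+(\hat w\ge0)+\mathbb P_-(\hat w<0)\ge\tfrac34-o(1).$$
Together with (15), this shows that, under one of the hypotheses, $\mathcal G(\hat w)\ge\gamma/4$ with probability at least $3/8-o(1)$. For large $N_0$, this probability exceeds $1/3$. By averaging, the same holds for some fixed realization of the features. Substituting the two bounds on $\gamma$ proves Theorem 2. ∎
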